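# AN ADAPTIVE DUAL CONSENSUS METHOD WITH AN $o(1/k)$ RATE UNDER CORRELATED LINK AND AGENT FAILURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The randomized dual consensus ADMM (DC-ADMM) solves convex problems with a coupled equality constraint while agents switch ON and OFF and links fail. Its known guarantee is an $\mathcal O(1/k)$ bound on the mean error, for failures that are independent over time. We show that it can diverge without this independence, and we propose an adaptive dual consensus method that removes the restriction. Links are two-way. We assume only that, given any past, the links active in a window of fixed length connect the agents with probability bounded away from zero. The costs are closed convex, a primal-dual solution exists, and the local subproblems are solved exactly. Without knowing any network statistics, the method drives the objective and feasibility errors of a weighted average to zero at the rate $o(1/k)$, almost surely and in expectation. If a mixing time $B$ of the network is known, a fixed-step version has expected error $\mathcal O(B/k)$, and this order is worst-case optimal among linear-span methods.

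***Index Terms*—** Distributed optimization, coupled constraints, ADMM, correlated link failures, adaptive step size

## 1. INTRODUCTION

Resource allocation and regression with distributed features often lead to the problem

$$(\mathsf P)\qquad \min_{x_1,\dots,x_N\in\mathbb R^L}\ \phi(x)\triangleq\sum_{i=1}^N\phi_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^N E_ix_i=q .$$

Agent $i$ knows its convex cost $\phi_i:\mathbb R^L\to\mathbb R\cup\{\infty\}$, its matrix $E_i\in\mathbb R^{M\times L}$ and the vector $q$. It can communicate only with its neighbors. With $\phi^\star$ the optimal value, we measure accuracy by

$$\mathrm{err}(x)\triangleq|\phi(x)-\phi^\star|+\Big\|\sum_iE_ix_i-q\Big\| .$$

Chang [1] combined DC-ADMM [2] with the randomization of [3] to solve $(\mathsf P)$ with ON/OFF agents and unreliable links. For the running average $\bar x^k$, Theorem 1 of [1] states that

$$\big|\mathbb E[\phi(\bar x^k)-\phi^\star]\big|+\Big\|\mathbb E\Big[\sum_iE_i\bar x_i^k-q\Big]\Big\|=\mathcal O(1/k); \tag{1}$$

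see also [4]. Later work on randomized splitting gives almost sure convergence with lost packets [5] and bounds on the expected primal-dual gap [6]. All these results use activations drawn independently at each iteration. This excludes bursty fading, duty cycles and links that fail permanently.

Other methods are designed for time-varying graphs.

- The primal decomposition method of [7] uses diminishing steps on random graphs.
- DPDA-D [8] has an $\mathcal O(1/k)$ rate in iterations, but the number of communication rounds per iteration grows.
- Kim and Ahn [9] obtain an $\mathcal O(1/k)$ dual rate with one round per iteration. They need strongly convex costs and a graph that is strongly connected at every iteration.
- Kovalev et al. [10] attain the optimal $\mathcal O(\chi/\epsilon)$ communication complexity for nonsmooth consensus problems. Their costs are Lipschitz, every gossip matrix contracts with a known condition number $\chi$, and all agents are always ON.

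Step sizes that need no network constants have been developed for composite consensus problems on fixed graphs [11].

In this paper we propose a method that, like [1], uses one exchange and one local subproblem per activation and needs no network statistics. Under the problem assumptions of [1], Theorem 1 below strengthens (1) in three ways.

1. Failures may depend arbitrarily on the past, subject to a connectivity condition over windows (Assumption 2). No particular link has to recur.
2. We bound $\mathbb E[\sup_k k\,\mathrm{err}(\bar x^k)]$. Errors on different sample paths therefore cannot cancel, and one bound covers all iterations at once.
3. A linearly weighted average has error $o(1/k)$, almost surely and in expectation.

To our knowledge, even an $\mathcal O(1/k)$ rate was not known for general $(\mathsf P)$ in this network model. A change of algorithm is necessary, because the method of [1] can diverge in it (Proposition 1). When a mixing time is known, our bound has optimal worst-case order among linear-span methods (Proposition 2).

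Several ingredients come from earlier work. The splitting into a common price and zero-sum shares goes back to Spingarn [12] and is also used in [9]. We compare the iterates with an exactly averaged virtual sequence, as in the error-feedback analyses of [10, 13]. That sequence is a dual averaging iteration [14] with an AdaGrad-type weight [15, 16], which neighbors share in the spirit of [11]. The new part is a combination in which the errors due to gossip, sleeping agents and unequal step sizes are all absorbed, without bounded domains or knowledge of the network.

## 2. NETWORK MODEL AND ASSUMPTIONS

There are $N\ge2$ agents on an undirected graph $(\mathcal V,\mathcal E)$, and $\mathcal N_i$ is the set of neighbors of agent $i$. As in [1], time is divided into slots $k=1,2,\dots$. In slot $k$, the agents in $\Omega^k$ are ON. The set $\Psi^k\subseteq\mathcal E$ contains the active links, which join ON agents and carry one message in each direction. The process $(\Omega^k,\Psi^k)$ is adapted to a filtration $\{\mathcal F^k\}_{k\ge0}$.

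**Assumption 1.** *(a) The $\phi_i$ are proper, closed and convex, and $(\mathsf P)$ has a primal-dual solution $(x^\star,y^\star)$. That is, $x^\star$ is feasible and $-E_i^Ty^\star\in\partial\phi_i(x_i^\star)$ for all $i$. (b) The local subproblem (6) below has a minimizer for every input.*

Part (a) is Assumption 1(b) of [1]. Part (b) is needed there as well, for the iterates to be defined. Ties between minimizers are broken by a fixed rule.

**Assumption 2.** *There are an integer $T\ge1$ and $p>0$ such that, for every $k\ge0$, almost surely,*
$$\mathbb P\big[(\mathcal V,\Psi^{k+1}\cup\dots\cup\Psi^{k+T})\text{ is connected}\mid\mathcal F^k\big]\ge p .$$

This holds in the model of [1] whenever the links with activation probability $\beta_{ij}>0$ connect the agents. It also holds when the activations are driven by a finite irreducible Markov chain whose links, taken over all states, connect the agents. Finally, it allows an adversary who sees all past iterates but must connect the network within every $T$ slots.

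Let $\mathbf e_i$ be the $i$th unit vector of $\mathbb R^N$, and define

$$\omega_{ij}=\frac1{2\max\{|\mathcal N_i|,|\mathcal N_j|\}},\qquad G^k=\sum_{\{i,j\}\in\Psi^k}\omega_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T,\qquad W^k=I-G^k .$$

Then $W^k$ is symmetric and doubly stochastic, and $0\preceq G^k\preceq I$. Write $W^{k:j}=W^k\cdots W^{j+1}$. We call a positive integer $B$ a *mixing time* if, for all $k\ge0$ and all $s\in\mathbb R^N$ with zero sum,

$$\mathbb E\big[\|W^{k+B:k}s\|^2\mid\mathcal F^k\big]\le\tfrac14\|s\|^2. \tag{2}$$

The following lemma is a standard type of estimate; compare [17].

**Lemma 1.** *Under Assumption 2, $B=T\lceil12T^2N^3/p\rceil$ is a mixing time. In the model of [1] one may take $B=\lceil2/\lambda\rceil$, where $\lambda>0$ is the second smallest eigenvalue of $\mathbb E\,G^1$.*

*Proof.* Let $s^t=W^{k+t:k}s$ and $\Delta=\|s\|^2-\|s^T\|^2$. Since $0\preceq G^{k+t}\preceq I$,

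$$\|s^{t-1}\|^2-\|s^t\|^2\ge\langle s^{t-1},G^{k+t}s^{t-1}\rangle\ge\|s^t-s^{t-1}\|^2 .$$

Hence $\|s^t-s\|^2\le T\Delta$ for $t\le T$, and $\sum_{t=1}^T\langle s,G^{k+t}s\rangle\le2\Delta+2T^2\Delta\le4T^2\Delta$.

If the union graph is connected, it contains a path from the largest entry of $s$ to the smallest. The last sum is then at least $(\max_is_i-\min_is_i)^2/(2N^2)\ge\|s\|^2/(2N^3)$. So every $T$ slots multiply the conditional mean square by at most $1-p/(8T^2N^3)$, which proves the first claim. In the model of [1], the first inequality above gives the factor $1-\lambda$ in every slot. ∎

In particular, a rarely active link does not force $B$ to be large if the other links connect the network well.

## 3. REVIEW OF RANDOMIZED DC-ADMM

Algorithm 2 of [1] has a penalty parameter $c>0$ and link variables $t_{ij}=t_{ji}$ and $u_{ij}=v_{ji}=-u_{ji}$, with the $u_{ij}$ initially zero. Put $\xi_{ij}=t_{ij}-u_{ij}/c$. An ON agent computes

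$$\begin{aligned}x_i^k&\in\arg\min_{x_i}\ \phi_i(x_i)+\frac c{4|\mathcal N_i|}\Big\|\frac{E_ix_i-q/N}c+2\sum_{j\in\mathcal N_i}\xi_{ij}^{k-1}\Big\|^2,\\ y_i^k&=\frac1{2|\mathcal N_i|}\Big(\frac{E_ix_i^k-q/N}c+2\sum_{j\in\mathcal N_i}\xi_{ij}^{k-1}\Big).\end{aligned}\tag{3}$$

On each active link, both ends then update

$$\xi_{ij}^k=y_j^k+\tfrac12\big(\xi_{ij}^{k-1}-\xi_{ji}^{k-1}\big). \tag{4}$$

All other variables are unchanged. Under independent activations, the expected step is a rescaled step of the deterministic method. Bursts destroy this property, and a divergence reminiscent of multi-block ADMM [18] can occur.

**Proposition 1.** *There is a scalar four-agent instance satisfying Assumptions 1 and 2, in which all agents are always ON and every link is active half of the time, such that (3)–(4) started from $y_i^0=1$ gives $\sup_k\|\sum_iE_i\bar x_i^k-q\|=\infty$ for every $c>0$.*

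*Proof.* Take a star with center $4$, and let $E_i=1$ and $q=0$. Let $\phi_1=0$, and let $\phi_2,\phi_3,\phi_4$ be the indicator function of $\{0\}$. Each cycle consists of 15 slots with only $\{1,4\}$ active, followed by 15 slots with only $\{2,4\}$ and $\{3,4\}$ active.

Write $\sigma=\xi_{41}$, $\sigma'=\xi_{14}$, $\kappa=\xi_{42}=\xi_{43}$ and $\kappa'=\xi_{24}=\xi_{34}$. All four start at $1$. By (3),

$$y_1=0,\qquad x_1=-2c\sigma',\qquad y_2=y_3=\kappa',\qquad y_4=(\sigma+2\kappa)/3 .$$

By (4), a slot of the first phase fixes $(\kappa,\kappa')$ and multiplies the vector $(\sigma+2\kappa,\ \sigma'-2\kappa)$ by $A_-$. A slot of the second phase fixes $(\sigma,\sigma')$ and multiplies $(\kappa-\sigma,\ \kappa'-\sigma)$ by $A_+$. Here

$$A_\pm=\begin{pmatrix}1/2&\pm1/2\\ \pm1/6&1/2\end{pmatrix}.$$

The vector $(\sqrt3,1)$ is an eigenvector of $A_+$ with eigenvalue $1/2+\sqrt3/6<0.79$. Hence $\|A_\pm^{15}\|_\infty\le\sqrt3\,(0.79)^{15}<1/18$.

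Suppose a cycle starts with $|\kappa|=r$ and $|\sigma|,|\sigma'|,|\kappa'|\le2r$. After the first phase, $|\sigma|,|\sigma'|\in[16r/9,20r/9]$. After the second, $\kappa$ and $\kappa'$ are within $r/4$ of $\sigma$, so $|\kappa|,|\kappa'|\in[3r/2,5r/2]$. The hypothesis therefore holds again, with $r$ multiplied by at least $3/2$.

It follows that $|x_1^{30n+1}|\ge2c(3/2)^n$. Bounded averages would imply $x_1^k=\mathcal O(k)$, and the other agents contribute nothing to the constraint. ∎

## 4. PROPOSED ADAPTIVE DUAL CONSENSUS METHOD

We store no variables on links. Agent $i$ holds an estimate $z_i$ of the price $y^\star$ and an estimate $w_i$ of its share

$$a_i^\star\triangleq(E_ix_i^\star-q/N)/c,\qquad\text{where }\sum_ia_i^\star=0. \tag{5}$$

Its *local solve* is

$$x_i\in\arg\min_{x}\ \phi_i(x)+\frac c2\Big\|\frac{E_ix-q/N}c+z_i-w_i\Big\|^2, \tag{6}$$

$$a_i=(E_ix_i-q/N)/c,\qquad d_i=a_i-w_i,\qquad y_i=z_i+d_i. \tag{7}$$

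The optimality condition of (6) is $-E_i^Ty_i\in\partial\phi_i(x_i)$.

Ideally, the price would follow the accumulated network average of the $d_i$, and $w_i$ would follow the accumulated deviation of $y_i$ from its network average. The agents estimate both quantities by gossiping running sums, so an increment that cannot be delivered now is delivered later. They divide these sums by a weight $m_i$, which acts as an inverse step size.

---

**Algorithm 1** Adaptive dual consensus method for $(\mathsf P)$

**Given** $c>0$, $m_0\ge8$ and $\theta\in\{0,1\}$. Each agent sets $u_i^0=v_i^0=f_i^0=z_i^0=w_i^0=0$, $m_i^0=m_0$ and $h_i^0=m_0^2$, and performs (6)–(7).

**For** $k=1,2,\dots$:

1. Each agent accumulates
$$\hat u_i=u_i^{k-1}+d_i^{k-1},\qquad\hat v_i=v_i^{k-1}+y_i^{k-1},$$
$$h_i^k=h_i^{k-1}+\theta\|d_i^{k-1}\|^2,\qquad\ell_i^k=\max\Big\{m_i^{k-1},\sqrt{h_i^k}\Big\}.$$

2. Each $i\in\Omega^k$ exchanges $(\hat u_i,\hat v_i,\ell_i^k)$ over its active links and sets
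$$u_i^k=\sum_jW_{ij}^k\hat u_j,\qquad v_i^k=\sum_jW^k_{ij}\hat v_j,\qquad f_i^k=f_i^{k-1}+\hat v_i-v_i^k,$$
$$m_i^k=\max\Big\{\ell_i^k,\ \max_{j:\{i,j\}\in\Psi^k}\ell_j^k,\ \theta\big(\|u_i^k\|^2+\|f_i^k\|^2\big)^{1/3}\Big\},$$
$$z_i^k=u_i^k/m_i^k,\qquad w_i^k=f_i^k/m_i^k .$$
It then obtains $x_i^k,a_i^k,d_i^k,y_i^k$ from (6)–(7).

3. Each $i\notin\Omega^k$ sets $u_i^k=\hat u_i$ and $v_i^k=\hat v_i$, and keeps $f_i,m_i,z_i,w_i,x_i,a_i,d_i,y_i$ unchanged.

---

An OFF agent does not have to compute anything. Its increments are constant while it sleeps, so on waking it adds them once, multiplied by the number of elapsed slots. No agent waits for another. A message has $2M+1$ entries, compared with $M$ in [1].

We consider two outputs, both of which can be updated recursively:

$$\bar x^k=\frac1k\sum_{j=0}^{k-1}x^j,\qquad\tilde x^k=\frac2{k(k+1)}\sum_{j=0}^{k-1}(j+1)x^j .$$

Let $D^2\triangleq N\|y^\star\|^2+\sum_i\|a_i^\star\|^2$.

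**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $B$ be a mixing time. Run Algorithm 1 with any $c>0$ and either*

- *(i) $\theta=1$ and any $m_0\ge8$, which requires no knowledge of $B$, $T$ or $p$; or*
- *(ii) $\theta=0$ and $m_0\ge24B$.*

*Then the following statements hold.*

*(a) We have*
$$\mathbb E\Big[\sup_{k\ge1}k\,\mathrm{err}(\bar x^k)\Big]\le C,\qquad\mathbb E\Big[\sup_{k\ge1}k\,\mathrm{err}(\tilde x^k)\Big]\le4C .$$
*In case (i), $C$ is $c\,m_0$ times a universal polynomial in $N$, $B$ and $D$. In case (ii), $C=4c\,m_0D(D+\sqrt N)$.*

*(b) $k\,\mathrm{err}(\tilde x^k)\to0$ almost surely, and $k\,\mathbb E[\mathrm{err}(\tilde x^k)]\to0$.*

*(c) Almost surely, $\mathrm{err}(x^k)\to0$, and all the $y_i^k$ converge to one optimal multiplier of $(\mathsf P)$.*

By Jensen's inequality, part (a) implies (1). Part (b) holds for each fixed problem and network process. It is not uniform over problems, as Section 6 shows.

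## 5. CONVERGENCE ANALYSIS

Vectors without an agent index are stacked over the agents, and $N\times N$ matrices act blockwise. From now on, $y^\star$ also denotes $N$ stacked copies of the multiplier. Let $\Pi=\mathbf 1\mathbf 1^T/N$ and $Q=I-\Pi$. Put $\zeta=y^\star+a^\star$, so that $\Pi\zeta=y^\star$, $Q\zeta=a^\star$ and $\|\zeta\|=D$.

Only finitely many activation patterns can occur up to a given slot. All finite-horizon expectations below are therefore finite.

### 5.1. A pathwise descent inequality

Define the virtual sum and the reference weight

$$s^k=\sum_{j<k}(\Pi d^j+Qy^j),\qquad\mu^k=\max_i\ell_i^{k+1},\qquad\mu^{-1}=m_0 .$$

The sequence $\mu^k$ is adapted and nondecreasing. To measure how far the local weights lag behind it, set

$$\delta^k=\mu^k-\min_im_i^k,\qquad\Gamma^k=\mathrm{diag}(1-m_i^k/\mu^k).$$

Both vanish if $\theta=0$. If $\theta=1$, the cube-root term in Step 2 ensures $\|z_i^k\|^2+\|w_i^k\|^2\le m_i^k\le\mu^k$. Since $\|\Gamma^k\|=\delta^k/\mu^k\le1$, in both cases

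$$\|\Gamma^kz^k\|^2+\|\Gamma^kw^k\|^2\le N\delta^k,\qquad\|\Gamma^kw^k\|\le\sqrt N\delta^k,\qquad\|z^k\|\|\Gamma^kw^k\|\le N\delta^k. \tag{8}$$

Let $b_i^k=u_i^k-m_i^kz_i^k$ be the amount accumulated since agent $i$ was last ON. Let $O^k$ be the diagonal $0/1$ matrix that marks the OFF agents. The algorithm gives

$$u^k=W^k(u^{k-1}+d^{k-1}),\qquad v^k=W^k(v^{k-1}+y^{k-1}),\qquad b^k=O^k(b^{k-1}+d^{k-1}), \tag{9}$$

and $f^k=\sum_{j<k}y^j-v^k$. Since $\Pi W^k=\Pi$, we obtain

$$u^k=\Pi s^k+Qu^k,\qquad f^k=Qs^k-Qv^k. \tag{10}$$

The deviations of the prices and shares from their virtual values are therefore

$$\begin{aligned}\varepsilon^k&\triangleq z^k-\Pi s^k/\mu^k=\Gamma^kz^k+(Qu^k-b^k)/\mu^k,\\ \eta^k&\triangleq w^k-Qs^k/\mu^k=\Gamma^kw^k-Qv^k/\mu^k.\end{aligned}\tag{11}$$

In particular,

$$Qy^k=Qd^k+Q\varepsilon^k,\qquad\Pi w^k=\Pi\eta^k=\Pi\Gamma^kw^k. \tag{12}$$

Finally, define the Lagrangian gap, the potential and the error term by

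$$g^k=\frac{\phi(x^k)-\phi^\star}c+\langle y^\star,a^k\rangle\ge0,\qquad V^k=\frac{\|s^k-\mu^{k-1}\zeta\|^2}{2\mu^{k-1}},$$

$$\rho^k=5\|\varepsilon^k\|^2+5\|\eta^k\|^2+(N+\sqrt ND)\delta^k .$$

**Lemma 2.** *On every sample path, for every primal-dual solution and every $k\ge0$,*

$$V^{k+1}+g^k+\tfrac12\|d^k\|^2\le V^k+\tfrac12(\mu^k-\mu^{k-1})D^2+\rho^k. \tag{13}$$

*Proof.* We drop the index $k$. The optimality condition of (6) gives $\phi_i(x_i)-\phi_i(x_i^\star)\le-c\langle y_i,a_i-a_i^\star\rangle$. Hence

$$g\le\langle y^\star-y,a-a^\star\rangle=\langle y^\star-\Pi y,\Pi a\rangle+\langle Qy,a^\star-Qa\rangle .$$

Let $r=s^{k+1}-s^k=\Pi d+Qy=d+Q\varepsilon$. Substituting $y=\Pi s/\mu+\varepsilon+d$ and $a=w+d=Qs/\mu+\eta+d$ gives

$$g+\|d\|^2\le\langle r,\zeta-s/\mu\rangle-\langle\varepsilon,d\rangle-\langle Qy,\eta\rangle+\langle y^\star-\Pi y,\Pi w\rangle .$$

Next, $\|s-\mu\zeta\|^2/(2\mu)=\|s\|^2/(2\mu)-\langle s,\zeta\rangle+\mu D^2/2$, and the first term on the right is nonincreasing in $\mu$. Thus

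$$V^{k+1}\le V^k+\tfrac12(\mu^k-\mu^{k-1})D^2-\langle r,\zeta-s/\mu\rangle+\|r\|^2/(2\mu).$$

Add the last two inequalities. By $\mu\ge8$, (12) and Young's inequality, the four remaining terms satisfy

$$\begin{aligned}\|r\|^2/(2\mu)&\le\tfrac18\|d\|^2+\tfrac18\|\varepsilon\|^2,\\ |\langle\varepsilon,d\rangle|&\le\tfrac18\|d\|^2+2\|\varepsilon\|^2,\\ |\langle Qy,\eta\rangle|&\le\tfrac18\|d\|^2+\tfrac12\|\varepsilon\|^2+\tfrac52\|\eta\|^2,\\ |\langle y^\star-\Pi z-\Pi d,\Pi w\rangle|&\le\tfrac18\|d\|^2+2\|\eta\|^2+(D+\|z\|)\|\Gamma w\|.\end{aligned}$$

Now apply (8). ∎

Since $V^0=m_0D^2/2$, summing (13) gives

$$V^{K+1}+\sum_{k=0}^K\Big(g^k+\tfrac12\|d^k\|^2\Big)\le X^K\triangleq\tfrac12\mu^KD^2+\sum_{k=0}^K\rho^k. \tag{14}$$

The sequence $X^K$ is nondecreasing. By the definition of $V^k$, it follows that

$$\|s^k\|\le\mu^KD+\sqrt{2\mu^KX^K}\qquad\text{for all }k\le K+1. \tag{15}$$

### 5.2. The effect of the network

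Fix a horizon $K$. For a random sequence $e$, write $[\![e]\!]=(\mathbb E\sum_{k=0}^K\|e^k\|^2)^{1/2}$.

**Lemma 3.** *For every bounded, positive, nonincreasing and adapted sequence $\nu^k$,*

$$[\![\nu Qu]\!]\le2B[\![\nu d]\!],\qquad[\![\nu b]\!]\le2B[\![\nu d]\!],\qquad[\![\nu Qv]\!]\le2B\big([\![\nu d]\!]+[\![\nu\varepsilon]\!]\big). \tag{16}$$

*Moreover,*

$$\mathbb E\sum_{k=0}^K\delta^k\le2BN^2\,\mathbb E\mu^K. \tag{17}$$

*Proof.* By (9), $Qu^k=\sum_{j<k}W^{k:j}Qd^j$. Since $\nu^k\le\nu^j$,

$$\|\nu^kQu^k\|\le\sum_{j<k}\|W^{k:j}Q\nu^jd^j\| .$$

The vector $\nu^jd^j$ is $\mathcal F^j$-measurable. Applying (2) repeatedly, the $j$th term has $L^2$ norm at most $2^{-\lfloor(k-j)/B\rfloor}\|\nu^jd^j\|_{L^2}$. We have $\sum_{t\ge1}2^{-\lfloor t/B\rfloor}\le2B$, so Young's convolution inequality proves the first bound. The same argument together with (12) proves the third.

If agent $i$ is OFF in slots $k+1,\dots,k+B$, then $W^{k+B:k}Q\mathbf e_i=Q\mathbf e_i\ne0$. By (2), this event has conditional probability at most $1/4$. So the products of the $O^k$ satisfy (2) for all vectors, and the second bound follows in the same way.

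To prove (17), fix $j\ge0$ and let $i$ be the first agent with $\ell_i^{j+1}=\mu^j$. Let $\tau_j$ be the first $t\ge1$ for which all entries of $W^{j+t:j}\mathbf e_i$ are positive. If this vector has a zero entry, then $\|W^{j+t:j}Q\mathbf e_i\|\ge1/N$. Markov's inequality and (2) give

$$\mathbb P[\tau_j>t\mid\mathcal F^j]\le N^24^{-\lfloor t/B\rfloor},\qquad\text{so}\qquad\mathbb E[\tau_j\mid\mathcal F^j]\le2BN^2 .$$

By slot $j+\tau_j$, every other agent has been reached from $i$ along a time-ordered path of active links. In particular, $i$ itself has been ON. The maximum in Step 2 relays the value $\mu^j$ along these paths, so $\min_lm_l^k\ge\mu^j$ for all $k\ge j+\tau_j$. Consequently,

$$\delta^k\le\sum_{j=0}^k(\mu^j-\mu^{j-1})\,\mathbf 1\{k<j+\tau_j\}.$$

Summing over $k$ gives $\sum_{k\le K}\delta^k\le\sum_{j\le K}(\mu^j-\mu^{j-1})\tau_j$. The increment $\mu^j-\mu^{j-1}$ is $\mathcal F^j$-measurable, and (17) follows. ∎

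### 5.3. The weights stay bounded

Let $\mu^\infty$ and $X^\infty$ be the limits of the nondecreasing sequences $\mu^K$ and $X^K$. We write $\lesssim$ for an inequality that holds up to a factor that is a universal polynomial in $N,B,D$.

**Lemma 4.** *In case (i), $\mathbb E\mu^\infty+\mathbb EX^\infty\lesssim m_0$. In case (ii), $\mu^\infty=m_0$ and $\mathbb EX^\infty\le m_0D^2$.*

*Proof. Case (ii).* Here $\Gamma^k=0$ and $\mu^k=m_0\ge24B$. By (11), and (16) with $\nu=1$,

$$[\![\varepsilon]\!]\le\frac{4B}{m_0}[\![d]\!]\le\tfrac16[\![d]\!],\qquad[\![\eta]\!]\le\frac{2B}{m_0}\cdot\tfrac76[\![d]\!]\le\tfrac7{72}[\![d]\!].$$

Thus $\mathbb E\sum_{k\le K}\rho^k\le\frac14[\![d]\!]^2$. Taking expectations in (14) yields $[\![d]\!]^2\le2m_0D^2$, and then $\mathbb EX^K\le m_0D^2$.

*Case (i).* Let $\Lambda=\mathbb E\mu^K$ and $\nu^k=(\mu^k)^{-1/2}$. Since $\mu^k\ge(h_i^{k+1})^{1/2}$,

$$\sum_{k=0}^K\frac{\|d_i^k\|^2}{\mu^k}\le\sum_{k=0}^K\frac{h_i^{k+1}-h_i^k}{(h_i^{k+1})^{1/2}}\le2(h_i^{K+1})^{1/2}\le2\mu^K .$$

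Hence $[\![\nu d]\!]^2\le2N\Lambda$. Using $1/\mu^k\le\nu^k\le1$, we obtain in turn:

- $[\![\nu Qu]\!]^2+[\![\nu b]\!]^2\lesssim\Lambda$, by (16);
- $[\![\Gamma z]\!]^2+[\![\Gamma w]\!]^2\lesssim\Lambda$, by (8) and (17);
- $[\![\varepsilon]\!]^2\lesssim\Lambda$, by (11);
- $[\![\nu Qv]\!]^2\lesssim\Lambda$, by (16);
- $[\![\eta]\!]^2\lesssim\Lambda$, by (11).

Put $H^K=\sum_{k\le K}(\|Qu^k\|^2+\|Qv^k\|^2)/\mu^k$. These estimates and (17) show that

$$\mathbb EX^K+\mathbb EH^K\lesssim\Lambda. \tag{18}$$

We now bound the *square* of $\mu=\mu^K$ by the same quantities. By construction, $\mu$ equals either some $(h_i^{K+1})^{1/2}$ or a cube-root term computed in some slot $k\le K$. In the first case, (14) gives $\mu^2\le m_0^2+2X^K$. In the second case, (10) and (15) give

$$\mu^3\le\|u^k\|^2+\|f^k\|^2\le2\|s^k\|^2+2\mu H^K\le4\mu^2D^2+8\mu X^K+2\mu H^K .$$

In both cases,

$$(\mu^K)^2\le m_0^2+4D^2\mu^K+8X^K+2H^K .$$

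Taking expectations and using (18), we find $\Lambda^2\le\mathbb E(\mu^K)^2\le m_0^2+C_0\Lambda$, where $C_0$ is a polynomial in $N,B,D$. Thus $\Lambda\le m_0+C_0$ for every $K$. The claim follows from (18) and monotone convergence. ∎

### 5.4. Proof of Theorem 1

Let $x=\sum_j\lambda_jx^j$ be a convex combination of iterates. Its constraint residual has norm $c\sqrt N\|\sum_j\lambda_j\Pi a^j\|$. By convexity, its Lagrangian gap lies between $0$ and $c\sum_j\lambda_jg^j$. The unstacked multiplier has norm at most $D/\sqrt N$, so

$$\mathrm{err}(x)\le c\sum_j\lambda_jg^j+c(\sqrt N+D)\Big\|\sum_j\lambda_j\Pi a^j\Big\|. \tag{19}$$

It therefore suffices to control the series $\sum_jg^j$ and the partial sums

$$A^k\triangleq\sum_{j<k}\Pi a^j=\Pi s^k+\sum_{j<k}\Pi w^j. \tag{20}$$

By (14), $\sum_jg^j\le X^\infty$. By (8), (12) and (15),

$$\sup_k\|A^k\|\le\mu^\infty D+\sqrt{2\mu^\infty X^\infty}+\sqrt N\sum_j\delta^j .$$

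**Part (a).** Let $R=cX^\infty+c(\sqrt N+D)\sup_k\|A^k\|$. Then (19) gives $k\,\mathrm{err}(\bar x^k)\le R$ for all $k$.

In case (i), Lemma 4 and (17) give $\mathbb ER\lesssim c\,m_0$. In case (ii), $\delta^j=0$ and $\mathbb E\sup_k\|A^k\|\le(1+\sqrt2)m_0D$, so $\mathbb ER\le4c\,m_0D(D+\sqrt N)$.

For any sequence $\gamma^j$ with partial sums $S^k=\sum_{j<k}\gamma^j$,

$$\frac1k\sum_{j<k}(j+1)\gamma^j=S^k-\frac1k\sum_{l<k}S^l. \tag{21}$$

Applying this to $g^j$ and $\Pi a^j$ in (19) gives $k\,\mathrm{err}(\tilde x^k)\le4R$.

**Part (c).** We use Opial's argument. By Lemma 4 and (14), almost surely $\mu^\infty<\infty$, and the sequences $\|d^k\|^2$, $\|\varepsilon^k\|^2$, $\|\eta^k\|^2$ and $\delta^k$ are summable. Fix such a sample path.

For *every* primal-dual solution, the terms added to $V^k$ in (13) are then summable, so its potential $V^k$ converges. Hence $\|s^k-\mu^\infty\zeta\|$ converges for the corresponding $\zeta$, and $s^k$ is bounded.

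Write a cluster point of $s^k$ as $\mu^\infty(y'+a')$, with $Qy'=0$ and $\Pi a'=0$. Along the corresponding subsequence, (11) gives $z^k\to y'$ and $w^k\to a'$. Therefore $a^k=w^k+d^k\to a'$ as well.

For any two local solves of agent $i$, monotonicity of $\partial\phi_i$ gives $\langle\Delta y_i,\Delta a_i\rangle\le0$, where $\Delta$ denotes the difference between them. Since $y_i=a_i+(z_i-w_i)$, the map $z_i-w_i\mapsto a_i$ is nonexpansive, and hence continuous. The local solve with input $(y_i',a_i')$ thus returns a point $x_i'$ with $a_i=a_i'$ and $y_i=y_i'$.

Because $\Pi a'=0$ and $Qy'=0$, the pair $(x',y')$ is a primal-dual solution. Its vector $\zeta$ is $y'+a'$. So $\|s^k-\mu^\infty(y'+a')\|$ converges, and its limit must be zero.

Thus $s^k$ converges and $y^k\to y'$. Also $g^k\to0$ and $\Pi a^k\to0$, so (19) gives $\mathrm{err}(x^k)\to0$.

**Part (b).** On the same sample paths, $\sum_j\|\Pi w^j\|\le\sqrt N\sum_j\delta^j<\infty$. Hence $A^k$ converges, by (20). The series $\sum_jg^j$ converges too.

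The right side of (21) tends to zero whenever $S^k$ converges. So (19) gives $k\,\mathrm{err}(\tilde x^k)\to0$ almost surely. Since $k\,\mathrm{err}(\tilde x^k)\le4R$ and $\mathbb ER<\infty$, dominated convergence gives the limit in expectation. ∎

## 6. A MATCHING WORST-CASE EXAMPLE

We call a method a *linear-span method* if every vector that an agent holds or outputs is a linear combination of:

- the vector $q$;
- vectors received over active links;
- solutions $x$, and their images $E_ix$, of subproblems $\min_x\phi_i(x)+\gamma\|E_ix-t\|^2$, where $\gamma>0$ and the agent already holds $t$.

There is one exchange per slot, but message sizes and the number of local solves are unrestricted. The class contains Algorithm 1 and the method of [1] started from zero. The following result uses the chain argument of Arjevani and Shamir [19].

**Proposition 2.** *For all integers $k\ge B\ge1$, there is a two-agent instance satisfying Assumptions 1 and 2, with mixing time $B$ and with $D=\sqrt2$ when $c=1$, on which the output $x$ of every linear-span method after slot $k$ has $\mathrm{err}(x)\ge B/(3k)$.*

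*Proof.* Let the single link be active exactly in slots $B,2B,\dots$. Its weight is $1/2$, so (2) holds. Put $L=M=n=\lfloor k/B\rfloor+2$, $E_1=I$, $E_2=-I$ and $q=0$. Let $\phi_1$ and $\phi_2$ be the indicator functions of

$$\mathcal C_1=\{x:\ x[1]=n^{-1/2},\ x[l]=x[l+1]\text{ for even }l<n\},$$
$$\mathcal C_2=\{x:\ x[l]=x[l+1]\text{ for odd }l<n\}.$$

A solution is $x_1^\star=x_2^\star=n^{-1/2}\mathbf 1$ with $y^\star=0$.

Local solves are projections onto these sets. They preserve the property of vanishing beyond coordinate $t$, for odd $t$ at agent 1 and for even $t$ at agent 2. By induction, after $j$ exchanges all vectors vanish beyond coordinate $j+1$. At most $n-2$ exchanges have occurred, so both outputs have $n$th coordinate zero.

If an output lies outside its set, the error is infinite. Otherwise, following the chain of equalities from coordinate $1$ to coordinate $n$ gives $\sum_{l<n}|x_1[l]-x_2[l]|\ge n^{-1/2}$. Therefore $\|x_1-x_2\|\ge1/n\ge B/(3k)$. ∎

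On this instance, Theorem 1(ii) with $c=1$ and $m_0=24B$ gives $\mathrm{err}(\bar x^k)\le384B/k$. The two bounds match in both $B$ and $k$. The instance depends on $k$, so there is no conflict with Theorem 1(b).

## 7. CONCLUSIONS

Randomized DC-ADMM can diverge when failures are correlated over time. Under Assumptions 1 and 2, Algorithm 1 tolerates such failures without knowing their statistics, and it improves the $\mathcal O(1/k)$ rate in the mean to an $o(1/k)$ rate that holds almost surely and in expectation.

The analysis uses two-way links, a common slot counter and exact local solves. The optimality in Proposition 2 is a worst case over networks with a given mixing time, and is not claimed for each individual graph. For the adaptive version we have proved only a polynomial dependence on $B$. Whether a linear dependence is possible without knowing $B$ remains open.

## 8. REFERENCES

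[1] T.-H. Chang, "A randomized dual consensus ADMM method for multi-agent distributed optimization," in *Proc. IEEE ICASSP*, 2015.

[2] T.-H. Chang, M. Hong, and X. Wang, "Multi-agent distributed optimization via inexact consensus ADMM," *IEEE Trans. Signal Process.*, vol. 63, no. 2, 2015.

[3] E. Wei and A. Ozdaglar, "On the $O(1/k)$ convergence of asynchronous distributed alternating direction method of multipliers," in *Proc. IEEE GlobalSIP*, 2013.

[4] T.-H. Chang, "A proximal dual consensus ADMM method for multi-agent constrained optimization," arXiv:1409.3307.

[5] N. Bastianello, R. Carli, L. Schenato, and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," arXiv:1901.09252.

[6] A. Alacaoglu, O. Fercoq, and V. Cevher, "On the convergence of stochastic primal-dual hybrid gradient," arXiv:1911.00799.

[7] A. Camisa, F. Farina, I. Notarnicola, and G. Notarstefano, "Distributed constraint-coupled optimization via primal decomposition over random time-varying graphs," *Automatica*, vol. 131, 2021.

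[8] N. S. Aybat and E. Yazdandoost Hamedani, "A distributed ADMM-like method for resource sharing over time-varying networks," arXiv:1611.07393.

[9] Y.-U. Kim and H.-S. Ahn, "Distributed optimization with coupled constraints over time-varying digraph," arXiv:2604.10422.

[10] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," arXiv:2405.18031.

[11] X. Chen, I. Kuruzov, and G. Scutari, "Adaptive decentralized composite optimization via three-operator splitting," arXiv:2602.17545.

[12] J. E. Spingarn, "Applications of the method of partial inverses to convex programming: Decomposition," *Math. Program.*, vol. 32, 1985.

[13] D. Kovalev, E. Shulgin, P. Richtárik, A. Rogozin, and A. Gasnikov, "ADOM: Accelerated decentralized optimization method for time-varying networks," in *Proc. ICML*, 2021.

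[14] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: Convergence analysis and network scaling," *IEEE Trans. Autom. Control*, vol. 57, no. 3, 2012.

[15] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *J. Mach. Learn. Res.*, vol. 12, 2011.

[16] T. Lin, Z. Zhou, P. Mertikopoulos, and M. I. Jordan, "Finite-time last-iterate convergence for multi-agent learning in games," in *Proc. ICML*, 2020.

[17] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Trans. Autom. Control*, vol. 54, no. 11, 2009.

[18] C. Chen, B. He, Y. Ye, and X. Yuan, "The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent," *Math. Program.*, vol. 155, 2016.

[19] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NIPS*, 2015.
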